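# "READING THE TRUTH OFF THE BETS" – PRIOR-FREE INFORMATION AGGREGATION WHEN AGENTS PRIVATELY KNOW THE DISTRIBUTION OF THEIR ADDITIVE ERRORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A betting market can tell a firm what each participant believes. Each belief mixes the participant's own evidence with background that everyone shares. The shared part does not average out, so a large crowd can be confidently wrong.

Fang, Stinchcombe and Whinston (2004) ask when a market's prediction can be relied on. Their agents observe the outcome plus an error of privately known quality, and the size of a bet reveals that quality. Their forecast is first best, but it needs normal errors and a prior known to the firm. Frongillo, Chen and Kash (2015) extend the approach to conjugate families, again with a known prior. A firm that has to consult a crowd rarely knows what that crowd takes for granted.

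When the prior is unknown, the main results are negative. Prelec, Seung and McCoy (2017) and Arieli, Babichenko and Smorodinsky (2020) show that even infinitely many posterior beliefs generally fail to determine the outcome. The established remedy is to ask agents about one another as well (Chen, Fine and Huberman 2004; Prelec et al. 2017; Palley and Soll 2019; Libgober 2021; Chen, Mueller-Frank and Pai 2021). Another line of work settles for bounds on worst-case regret (e.g. Chen, Peng and Tang 2026).

We show that the additive form of the signals, already present in the model of Fang et al., almost always makes those extra questions unnecessary. We assume that agents share a prior, and that their errors are independent of one another and of the outcome. Each agent privately knows her error density, drawn from a common population. Densities are positive and bounded, with a mild continuity requirement. Agents may stake money on every possible outcome. The firm knows neither the prior nor the population. We answer three questions.

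1. For which populations do the bets determine the outcome?
2. Can one forecasting rule serve all of those populations?
3. How much accuracy does the firm lose by not knowing the prior?

Theorem 2.3 answers the first two completely. One rule converges to the outcome, for every prior, unless the population has a rigid Gaussian structure that we characterize. For the exceptional populations no rule works for all priors and outcomes. There are no moment conditions, and the prior may be badly mistaken.

Under a tail condition met by the usual error distributions, only one exception remains: **the bets reveal the outcome unless all errors are normal with the same variance.** A crowd with identical logistic errors reveals it, as does a normal crowd of unequal precision. The textbook model is the one that fails.

For the third question we add smoothness, moment and nondegeneracy conditions. The error of a refined rule is then of order $N^{-1/2}$ with $N$ agents. No rule has local minimax precision above the first-best precision minus the precision of the unweighted average of the signals. This bound is attained for normal errors with unequal precisions in a compact range.

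The idea is to describe in two ways how the crowd would look if the outcome were higher by $t$. By additivity, every likelihood would slide to the right by $t$. By Bayes' rule, the crowd would be reweighted by each agent's odds of $x+t$ against the true $x$. The two descriptions must agree at the truth. We prove that agreement at any other point forces Gaussian structure.

The reweighting is the device behind the impossibility result of Prelec et al. Our identity (1) is a form of the stationarity criterion of Kabluchko, Schlather and de Haan (2009). We also borrow Bennett's (1976) logistic weights and Stein's integration by parts. The periodic factors in the proof resemble those in Stieltjes' examples for the lognormal moment problem.

Section 2 presents the model and results, and Section 3 discusses their limits. Proofs are in the Appendix.

## 2. Model and Analysis

**2.1. The Model.** A firm wants to forecast a real random variable $X$, with realization $x$. The agents share a bounded, continuous, strictly positive prior density $p_0$, which includes any public information.

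Agent $i$ privately knows a density $f_i$ and observes $s_i=x+\varepsilon_i$, where $\varepsilon_i$ has density $f_i$. The pairs $(f_i,\varepsilon_i)$ are i.i.d. and independent of $X$. The law $F$ of $f_i$ is the *population*. It may be any Borel law on bounded, strictly positive densities whose logarithms are locally Hölder continuous. The Hölder exponents and constants may vary with $f_i$. Agent $i$'s belief is

$$p_i(y)\propto p_0(y)f_i(s_i-y).$$

Agents are risk neutral and bet simultaneously. Agent $i$ chooses a continuous stake schedule $B_i(y)\ge0$, pays $\int B_i$, and receives $2B_i(x)^{1/2}$. This is the quadratic scoring rule for densities (Matheson and Winkler 1976), written with the square-root reward of Fang et al.

**Lemma 2.1.** *Whatever the others do, agent $i$'s unique optimal bet is $B_i=p_i^2$, and her expected gain is positive.*

Indeed, her expected gain is $\int p_i^2-\int(B_i^{1/2}-p_i)^2$.

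Let $\mathcal C$ be the space of continuous functions on $\mathbb R$ modulo constants. As an element of $\mathcal C$, the firm observes

$$b_i=\tfrac12\log B_i=\log p_0+\ell_i,\qquad \ell_i(y)=\log f_i(s_i-y).$$

Write $Q_x$ for the law of $\ell_i$ when the outcome is $x$. Two facts follow directly from the model.

- **(S)** If $\ell$ has law $Q_x$, then $\ell(\cdot-t)$ has law $Q_{x+t}$.
- **(T)** $dQ_y/dQ_x=e^{\ell(y)-\ell(x)}$.

**2.2. When the bets reveal the outcome.** One obstacle is evident: a change of outcome may look exactly like a change of prior.

**Definition 2.2.** *The population $F$ is **ambiguous at** $a\ne0$ if there is a nonrandom $\kappa\in\mathcal C$ such that $\ell+\kappa$ has law $Q_a$ when $\ell$ has law $Q_0$. It is **ambiguous** if this holds for some $a\neq 0$.*

This obstacle keeps $F$ fixed. The firm must also contend with rival explanations that change the prior and the entire population together. The main result says that these create no further obstacle.

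**Theorem 2.3.** *In the model of Section 2.1:*

1. *There is one rule $\widehat X_N$, a function of the bets alone, such that $\widehat X_N\to x$ almost surely for every unambiguous $F$, every prior and every $x$. For such $F$, no triple $(p_0',F',x')$ with $x'\ne x$ generates the same distribution of bets.*
2. *If $F$ is ambiguous, no rule is consistent for every prior and every outcome, even if the firm knows $F$.*
3. *$F$ is ambiguous at $a$ if and only if, under $Q_0$,*
$$\ell(y)-\ell(0)=G(y)+R(y),$$
*where $G$ is a centered Gaussian process with stationary increments and $G(0)=0$, the process $R$ is independent of $G$, and $R(y+a)-R(y)-R(a)$ is nonrandom for each $y$.*

In part 3 the process $G$ may vanish. The process $R$ is a nonrandom function plus a random linear function plus a random function of period $a$.

Say that $f$ has a *regular tail* if $(\log f)''(e)$ exists for all large $e$ and has a limit in $[-\infty,\infty]$ as $e\to+\infty$. Normal, Student, logistic, Laplace and Gumbel densities qualify, as do finite mixtures of normals.

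**Corollary 2.4.** *Suppose that almost every $f_i$ has a regular tail. Then $F$ is ambiguous if and only if almost every $f_i$ is normal with one common variance.*

Some tail condition is needed, since the single density $f(e)\propto\exp(-e^2/2+\cos e)$ is ambiguous at $2\pi$. The corollary covers the population of Fang et al., with variances uniform on $[0,1]$, although its mean precision is infinite.

Once $x$ is identified, so is the prior: (T) gives $p_0(y)/p_0(x)=E[p_i(y)/p_i(x)\mid X=x]$.

**2.3. The forecasting rule.** Put $u_i=b_i-b_1$ for $2\le i\le N$. The prior cancels, so the forecast error will not depend on it.

A *candidate* $\theta=(z,(\alpha_n),(\beta_n))$ consists of a proposed outcome $z$ and two bounded sequences. Let $\|\theta\|$ be the supremum of the absolute values of its entries. Let $\Lambda(w)=1/(1+e^{-w})$, and enumerate the rationals as $q_1,q_2,\dots$.

For $m,n\ge1$, $t=2^{-n}$ and $\omega=(\omega_0,\dots,\omega_m)$, define

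$$w_i^+=u_i(z+t)-u_i(z)-\alpha_n,\qquad w_i^-=u_i(z)-u_i(z-t)-\beta_n,$$

$$\varphi_N^+(\omega)=\operatorname*{avg}_{i}\ \Lambda(w_i^+)\exp \mathrm i\Big(\omega_0w_i^++\sum_{j=1}^m\omega_j[u_i(q_j)-u_i(0)]\Big),$$

$$\varphi_N^-(\omega)=\operatorname*{avg}_{i}\ \Lambda(-w_i^-)\exp \mathrm i\Big(\omega_0w_i^-+\sum_{j=1}^m\omega_j[u_i(q_j-t)-u_i(-t)]\Big).$$

The first function describes the reweighted crowd and the second the shifted crowd. The logistic weights keep both bounded. Their discrepancy, allowing for a change of prior, is

$$T_N(\theta)=\sum_{m,n\ge1}2^{-m-n}\inf_{h\in\mathbb R^m}\big\|\varphi_N^+-e^{\mathrm i\sum_{j=1}^m\omega_jh_j}\varphi_N^-\big\|_2 ,$$

where $\|\cdot\|_2$ is the $L^2$ norm for standard normal $\omega$.

The firm picks $\hat\theta$ that minimizes $T_N(\theta)+N^{-1/4}\|\theta\|$ to within $N^{-1/4}$. Its forecast $\widehat X_N$ is the first entry of $\hat\theta$. Because $T_N$ is continuous in the product topology, $\hat\theta$ can be chosen measurably from a fixed list of the finitely supported rational candidates.

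**2.4. The cost of not knowing the prior.** Write $L=\log f$. Expectations below are over both $f$ and $\varepsilon$.

**Proposition 2.5.** *There is one rule whose error is $O_P(N^{-1/2})$, for every prior and outcome, whenever:*

- *$F$ is unambiguous;*
- *$L$ is almost surely $C^3$, with $E\sup_{|h|\le1}|L^{(k)}(\varepsilon+h)|^4<\infty$ for $k=1,2,3$;*
- *$L''(\varepsilon)$ is neither normally distributed nor constant.*

*The last condition follows from the first two if $L''$ has a nonrandom upper bound, as it does for log-concave errors.*

So the usual rate survives, although the constant is worse. Let $I=E[L'(\varepsilon)^2]$ and $\bar\sigma^2=E[\varepsilon^2]$. Let $p_{0,c}(y)\propto p_0(y)e^{cy}$, and let $F_c$ be the law of the density $f_c(e)\propto f(e)e^{ce}$.

**Proposition 2.6.**

1. *Suppose $F$ is unambiguous and almost every $f$ is $C^1$ with mean zero. Suppose that for some $\eta>0$, $E[(1+L'(\varepsilon)^2)e^{\eta|\varepsilon|}]<\infty$ and $p_0(y)e^{\eta|y|}$ is bounded. Then for every $x_0$ and every sequence of rules $\widetilde X_N$,*
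$$\sup_{r>0}\ \liminf_{N\to\infty}\ \sup_{|x-x_0|,\,|c|\le r/\sqrt N}N\,E_{p_{0,c},F_c,x}(\widetilde X_N-x)^2\ \ge\ \frac1{I-1/\bar\sigma^2}.$$
2. *Suppose the errors are normal, with nonconstant precisions $\tau_i$ in a compact subset of $(0,\infty)$. Then one rule satisfies, for every prior and outcome,*
$$\sqrt N(\widetilde X_N-x)\Rightarrow N\Big(0,\ \frac1{E\tau-1/E[1/\tau]}\Big),$$
*and this variance equals the bound in part 1.*

The first-best asymptotic precision is $NI$, and the unweighted average of the signals has precision $N/\bar\sigma^2$. In the normal case, therefore, a firm without the prior keeps exactly the gain from quality weighting.

## 3. Conclusion and Future Research

With independent additive errors, one round of bets reveals the outcome to a firm that knows neither the prior nor the quality of anyone's information. The only exceptions are the populations in Theorem 2.3(3).

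Additivity is a real restriction. It is what lets us escape the impossibility results, and methods based on second-order beliefs do not need it. Our model also excludes an unobserved error common to all agents.

The general rule uses whole stake schedules, and we make no claim about its computational cost. It would be useful to know how much can be learned from a report and a single stake when errors are not normal.

Finally, we have shown that the bound of Proposition 2.6 is attained only for normal errors. The efficient precision for a general population remains open.

## Appendix: Proofs

**A.1. Tilts that are translations.** In Sections A.1–A.4, $E$ is expectation under $Q_0$ unless indicated otherwise.

A *contrast* is a functional $V(\ell)=\sum_jc_j\ell(y_j)$, a finite sum with $\sum_j c_j=0$. Put

$$V^t(\ell)=V(\ell(\cdot+t)),\qquad A_t(\ell)=\ell(t)-\ell(0),\qquad K(V)=\log Ee^V .$$

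By (T), $K(A_t)=0$ and $\log E_{Q_t}e^V=K(V+A_t)$. Together with (S), this gives

$$K(V^t+A_t)=K(V).\tag{1}$$

To *tilt* a law by $Y$ is to multiply it by $e^Y$ and renormalize. Let $\mathcal G$ be the set of contrasts $Y$ with $K(Y)<\infty$ for which the tilt of $Q_0$ by $Y$ is the law of $\ell+k_Y$, for some $k_Y\in\mathcal C$. Equivalently, for all contrasts $V$,

$$K(V+Y)=K(V)+V(k_Y)+K(Y).\tag{2}$$

It suffices to check (2) when $K(V)<\infty$. The convex function $K$ is finite on the simplex spanned by $0,A_{y_1},\dots,A_{y_m}$, and a Laplace transform on an open set determines a law.

We use four consequences of (1) and (2).

**(a)** $\mathcal G$ is an additive group and $Y\mapsto k_Y$ is additive. For inverses, replace $V$ by $V-Y$ in (2).

**(b)** The form $\langle Y,Y'\rangle=Y(k_{Y'})=K(Y+Y')-K(Y)-K(Y')$ is symmetric and additive in each argument. Put $v(Y)=\langle Y,Y\rangle$. Then $v(Y)=K(Y)+K(-Y)\ge0$ by Cauchy–Schwarz. Equality forces $Y$ to be almost surely constant, and then $k_Y=0$. The function $\mu(Y)=K(Y)-v(Y)/2$ is additive.

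**(c)** If $Y\in\mathcal G$, then $Y^t\in\mathcal G$, with
$$k_{Y^t}=k_Y(\cdot-t),\qquad K(Y^t)=K(Y)+k_Y(-t)-k_Y(0).$$
To see this, write any contrast as $V^t+A_t$ and apply (1) and (2). In particular, $V^t(k_{Y^t})=V(k_Y)$ and $v(Y^t)=v(Y)$.

**(d)** Tilting any $Q_t$ by $Y\in\mathcal G$ translates it by $k_Y$. Apply (2) to $V+A_t$.

Integer multiples of $Y$ stay in $\mathcal G$. The next lemma shows that real multiples nearly do when $v(Y)$ is small.

**Lemma A.1.** *Let $Y\in\mathcal G$, $v=v(Y)\le1$ and $K(V)<\infty$. For every real $\lambda$,*

$$\big|K(V+\lambda Y)-K(V)-\lambda\big(V(k_Y)+\mu(Y)\big)-\lambda^2v/2\big|\le e^{-1/v},$$

*where the right side is $0$ if $v=0$.*

*Proof.* The case $v=0$ follows from (b). Otherwise let $M(\zeta)=Ee^{V+\zeta Y}/Ee^V$, which is entire by (a). The translation property gives

$$M(\zeta+1)=c\,e^{v\zeta}M(\zeta),\qquad \log c=K(Y)+V(k_Y).$$

Hence $P(\zeta)=M(\zeta)c^{-\zeta}e^{-v\zeta(\zeta-1)/2}$ is entire, has period $1$, and satisfies $P(0)=1$.

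For $\zeta=\xi+\mathrm i\eta$ with $0\le\xi\le1$, Jensen's inequality gives $|M(\zeta)|\le c^\xi$. So $|P(\zeta)|\le e^{v/8+v\eta^2/2}$.

Write $P(\zeta)=\sum_nr_ne^{2\pi \mathrm in\zeta}$. Computing $r_n$ along the line $\eta=-2\pi n/v$ gives $|r_n|\le e^{v/8-2\pi^2n^2/v}$. Thus for real $\lambda$,

$$|P(\lambda)-1|\le2\sum_{n\ne0}|r_n|\le5e^{-2\pi^2/v}.$$

It follows that $|\log P(\lambda)|\le e^{-1/v}$, which is the claim. ∎

**A.2. Rigidity.** Fix $a\ne0$. Put $D(y)=\ell(y+a)-\ell(y)$ and

$$Y_t=D(t)-D(0)=A_t^a-A_t=A_a^t-A_a .$$

Let $\mathcal U$ be the real span of the contrasts $D(y+s)-D(y)$, with $y$ real and $s>0$ dyadic. It is invariant under shifts.

**Lemma A.2.** *Suppose that $Y_t\in\mathcal G$ and $K(A_t^a)\le C$ for all $t=2^{-n}$, $n\ge1$. Then $\mathcal U\subset\mathcal G$, the maps $Y\mapsto k_Y$ and $\mu$ are linear on $\mathcal U$, and*

$$Ee^{\mathrm i(V+Y)}=e^{\mathrm i\mu(Y)-v(Y)/2-V(k_Y)}\,Ee^{\mathrm iV}\tag{3}$$

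*for all $Y\in\mathcal U$ and all contrasts $V$. Moreover, $D-D(0)$ is a Gaussian process and $F$ is ambiguous at $a$.*

*Proof. Step 1: $v(Y_t)$ is small.* Let $\delta=(\log(1/t))^{-2}$. Under $Q_t$, the variable $Y_t$ has the law that $D(0)-D(-t)$ has under $Q_0$. Hölder continuity therefore gives $Q_t(|Y_t|\le\delta)\to1$ as $t\to0$.

Also $E_{Q_t}e^{Y_t}=e^{K(A_t^a)}\le e^C$. By (d),

$$Q_t\big(|Y_t+v(Y_t)|\le\delta\big)=\frac{E_{Q_t}[e^{Y_t};\,|Y_t|\le\delta]}{E_{Q_t}e^{Y_t}}\ge e^{-\delta-C}\,Q_t(|Y_t|\le\delta).$$

For small $t$, the events $\{|Y_t|\le\delta\}$ and $\{|Y_t+v(Y_t)|\le\delta\}$ must therefore intersect. Hence $v(Y_t)\le2\delta$.

*Step 2: real multiples.* Let $W=D(y+s)-D(y)$ with $s>0$ dyadic. For small $t$,

$$W=\sum_{j=0}^{s/t-1}Y_t^{\,y+jt}.$$

By (c), each summand lies in $\mathcal G$ and has $v=v(Y_t)$. Start from any $V$ with $K(V)<\infty$. Add $\lambda$ times each summand in turn, applying Lemma A.1 each time. The main terms combine by (a) and (b), leaving

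$$\big|K(V+\lambda W)-K(V)-\lambda\big(V(k_W)+\mu(W)\big)-\lambda^2v(W)/2\big|\le\frac st\,e^{-(\log(1/t))^2/2}.$$

The left side does not depend on $t$, so it is zero. Thus $\lambda W\in\mathcal G$, with $k_{\lambda W}=\lambda k_W$ and $\mu(\lambda W)=\lambda\mu(W)$. Additivity extends this to all of $\mathcal U$.

For $Y\in\mathcal U$ and real $\lambda$ we now have

$$Ee^{\mathrm iV+\lambda Y}=e^{\lambda\mu(Y)+\lambda^2v(Y)/2+\mathrm i\lambda V(k_Y)}Ee^{\mathrm iV}.$$

Both sides are entire in $\lambda$, and $\lambda=\mathrm i$ gives (3).

Taking $V=0$ shows that $\mathcal U$ is a Gaussian family with mean $\mu$ and covariance $\langle\cdot,\cdot\rangle$. By continuity of paths, $D-D(0)$ is a Gaussian process on all of $\mathbb R$. Its mean function $\rho$ is continuous.

*Step 3: ambiguity.* Let $V$ be supported on dyadic points. Then $Y=V^a-V=V(D)$ lies in $\mathcal U$. Put $c=v(Y)/2+V(k_Y)$. By (c), this number is unchanged when $V$ and $Y$ are shifted together. So (3) gives

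$$|Ee^{\mathrm iV^{na}}|=e^{-nc}|Ee^{\mathrm iV}|\qquad\text{for all }n\in\mathbb Z.$$

The left side is at most $1$. Hence $c=0$ or $Ee^{\mathrm iV}=0$. In both cases (3) yields $Ee^{\mathrm iV^a}=e^{\mathrm iV(\rho)}Ee^{\mathrm iV}$.

Thus $\ell(\cdot+a)$ and $\ell+\rho$ have the same law in $\mathcal C$. By (S), $F$ is ambiguous at $a$, with $\kappa=-\rho(\cdot-a)$. ∎

The hypotheses of Lemma A.2 also hold whenever $F$ is ambiguous at $a$. In that case (T) gives $A_a\in\mathcal G$ with $k_{A_a}=\kappa$. Then $Y_t\in\mathcal G$ by (a) and (c). By (2),

$$K(A_t^a)=K(A_{a+t}-A_a)=\kappa(a)-\kappa(a+t),$$

which is bounded for $0<t\le1$.

**A.3. Proof of Theorem 2.3.** Let $u=\ell+g$, where $\ell$ has law $Q_x$ and $g$ is a fixed continuous function. Define $\varphi^\pm$ and $T$ as in Section 2.3, with expectations in place of averages.

**Lemma A.3.** *There is a candidate $\theta^*$ with first entry $x$ and $T(\theta^*)=0$. If $T(\theta)=0$ and the first entry $z$ of $\theta$ differs from $x$, then $F$ is ambiguous.*

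*Proof.* Take $z=x$, $\alpha_n=g(x+t)-g(x)$ and $\beta_n=g(x)-g(x-t)$. These sequences are bounded.

With $W(\ell)=\ell(x+t)-\ell(x)$, we have $w^+=W(\ell)$ and $w^-=W(\ell(\cdot-t))$. Since $\Lambda(w)=e^w\Lambda(-w)$, (T) gives

$$\Lambda(W)\,dQ_x=\Lambda(-W)\,dQ_{x+t}.$$

Under this common measure, $\varphi^+$ is the Fourier transform of the relevant coordinates of $(W,\ell+g)$. By (S), $\varphi^-$ is that of $(W,\ell+g(\cdot-t))$. The second components differ by a nonrandom function, so $T(\theta^*)=0$.

Conversely, suppose $T(\theta)=0$ and fix $n$. For each $m$, the infimum over $h$ is attained. Indeed, as $|h|\to\infty$, the Riemann–Lebesgue lemma shows that the squared norm tends to $\|\varphi^+\|_2^2+\|\varphi^-\|_2^2>0$.

A nonzero finite measure is invariant under no nonzero translation. The minimizers are therefore unique and consistent in $m$, and they define a function $h$ on the rationals.

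The two weighted laws thus agree after translation by $h$. Divide both by $\Lambda(-w)$, where $w$ is the first coordinate, and then discard that coordinate. On rational arguments and modulo constants, we get

$$e^{\,u(z+t)-u(z)-\alpha_n}\cdot\operatorname{Law}(u)=\operatorname{Law}\big(u(\cdot-t)+h\big).$$

Paths under the left side are uniformly continuous on bounded sets. Hence so is $h$. It extends continuously to $\mathbb R$, and the equality holds in $\mathcal C$.

Move the origin to $x$, and let $a=z-x\ne0$. After subtracting $g$, the equality says that tilting $Q_0$ by $A_t^a$ gives $Q_t$ translated by some $k\in\mathcal C$. It also says that

$$K(A_t^a)=\alpha_n-g(a+t)+g(a),$$

which is bounded in $n$. For every contrast $V$,

$$K(V+A_t^a)=K(V+A_t)+V(k)+K(A_t^a).$$

Replacing $V$ by $V-A_t$ gives (2) for $Y_t$. Lemma A.2 now applies. ∎

*Part 1.* Condition on agent 1. The $u_i$ are then i.i.d. copies of $\ell+g$ with $g=-\ell_1$.

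The summands of $\varphi_N^\pm$ have modulus at most $1$. Hence the sixth moment of $\varphi_N^\pm(\omega)-\varphi^\pm(\omega)$ is $O(N^{-3})$, uniformly in $m$, $n$ and $\omega$. By the Jensen and Minkowski inequalities, $T_N(\theta^*)$ also has sixth moment $O(N^{-3})$.

By Markov's inequality and Borel–Cantelli, almost surely $T_N(\theta^*)\le N^{-1/4}$ for all large $N$. For such $N$,

$$T_N(\hat\theta)+N^{-1/4}\|\hat\theta\|\le N^{-1/4}\big(\|\theta^*\|+2\big).$$

So $T_N(\hat\theta)\to0$, and $\hat\theta$ eventually lies in the ball of radius $\|\theta^*\|+2$. This ball is compact in the product topology.

For fixed $m$ and $n$, the summands are bounded and continuous in $(z,\alpha_n,\beta_n,\omega)$. The uniform law of large numbers gives $\varphi_N^\pm\to\varphi^\pm$ uniformly on compact sets, almost surely. Therefore $T_N\to T$ uniformly on the ball, and $T$ is continuous there.

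Every limit point of $\hat\theta$ is thus a zero of $T$. By Lemma A.3 its first entry is $x$, so $\widehat X_N\to x$.

For the second assertion, take $u=b_i$. The function $T$ depends only on the distribution of bets. A rival triple would supply a zero of $T$ with first entry $x'$, and Lemma A.3 then forces $x'=x$.

*Part 2.* Let $F$ be ambiguous at $a$. Take $p_0\propto e^{-y^2-|\kappa(y)|}$ and $p_0'\propto p_0e^{\kappa}$. Both are admissible priors. The bets have the same law under $(p_0,F,a)$ as under $(p_0',F,0)$, so no rule converges to the outcome in both cases.

*Part 3.* Suppose the decomposition holds. Then

$$\ell(y+a)-\ell(a)=[G(y+a)-G(a)]+R(y)+\rho(y)$$

with $\rho$ nonrandom. This process has the finite-dimensional laws of $\ell(y)-\ell(0)+\rho(y)$. The function $\rho$ is continuous because $\ell$ has continuous paths. Hence $F$ is ambiguous at $a$.

Conversely, let $F$ be ambiguous at $a$, so that (3) holds. Let $H$ be the closure in $L^2(Q_0)$ of the centered elements of $\mathcal U$.

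Given $V$, choose $\epsilon>0$ with $Ee^{\mathrm i\epsilon V}\ne0$. Apply (3) to $\epsilon V$ and $\lambda Y$, bound the left side by $1$ in modulus, and optimize over $\lambda$. This gives

$$\epsilon^2V(k_Y)^2\le2v(Y)\log\big(1/|Ee^{\mathrm i\epsilon V}|\big).$$

By the Riesz representation theorem, there is a unique $G_V\in H$ with $\operatorname{Cov}(G_V,Y)=V(k_Y)$ for all $Y\in\mathcal U$. It is linear in $V$. By (c), $\operatorname{Var}G_{V^t}=\operatorname{Var}G_V$.

Extend (3) to $H$ by continuity, and evaluate it at $\xi-G_V$ for $\xi\in H$:

$$Ee^{\mathrm i(V-G_V)+\mathrm i\xi}=e^{-\operatorname{Var}\xi/2}\cdot e^{\operatorname{Var}G_V/2}Ee^{\mathrm iV}.$$

The right side factorizes, so the family $(V-G_V)_V$ is independent of $H$.

Set $G(y)=G_{A_y}$ and $R(y)=A_y-G(y)$. Then $G$ is centered Gaussian with stationary increments, and $R$ is independent of it. Finally,

$$R(y+a)-R(y)-R(a)=Y_y-G_{Y_y}.$$

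This variable is independent of $H$. It is also measurable with respect to $H$, because $Y_y$ is a limit of elements of $\mathcal U$. It is therefore constant. ∎

**A.4. Proof of Corollary 2.4.** Normal errors with a common precision $\tau$ are ambiguous, with $\kappa(y)=\tau ay$.

Conversely, let $F$ be ambiguous at $a$, and put

$$Z_y=D(y+a)-D(y)=A_a^{y+a}-A_a^y .$$

This contrast lies in $\mathcal G$, and it is normal by Lemma A.2. Since $K(nZ_y)=n\mu(Z_y)+n^2v(Z_y)/2$ for integers $n$, its mean is $\mu(Z_y)$ and its variance is $v(Z_y)=v(Z_0)$. By (c),

$$\mu(Z_y)=\kappa(-y-a)-\kappa(-y)=-\langle A_a^{-y-a},A_a\rangle .$$

Since $v(A_a^{-y-a}\pm A_a)\ge0$, we get $|\mu(Z_y)|\le v(A_a)$.

Now $Z_y$ is a second difference of $\log f$ near $\varepsilon-y$. As $y\to-\infty$, it converges almost surely to $a^2\lim_{e\to\infty}(\log f)''(e)$. This limit is nonpositive because $f$ is integrable. It is also a limit of normal variables with bounded means and variance $v(Z_0)$. Hence $v(Z_0)=0$.

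So $Z_0$ is almost surely a constant, say $-\tau a^2$. Write $\Delta_s\psi=\psi(\cdot+s)-\psi$. Since $\varepsilon$ has a positive density, for almost every $f$ the function $\psi(e)=\log f(e)+\tau e^2/2$ satisfies $\Delta_a^2\psi\equiv0$. The regular tail then gives $\psi''(e)\to0$ as $e\to\infty$.

For any $s$, the function $\Delta_s\Delta_a\psi$ has period $a$ and tends to zero, so it vanishes. Then $\Delta_s^2\psi$ has period $a$ and tends to zero, so it vanishes too. Thus $\psi$ is affine, and $f$ is normal with precision $\tau$. ∎

**A.5. Proof of Proposition 2.5.** Let $y$ be the forecast of Section 2.3 computed from the first half of the agents. Then $y\to x$.

For agents in the second half, let $\tilde b_i$ be $b_i$ minus the average over that half. The prior cancels, so $\tilde b_i$ is $C^3$. Define, as a function of a standard normal $\omega$,

$$\Psi_N(z)=\operatorname*{avg}_i\ e^{\mathrm i\omega\tilde b_i''(y)}\Big\{\tilde b_i'(z)+\mathrm i\omega\Big[\tilde b_i'''(y)-\operatorname*{avg}_j\tilde b_j''(y)\,\tilde b_j'(z)\Big]\Big\}.$$

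Let $h_N(z)$ be the real part of the $L^2$ inner product of $\Psi_N(z)$ with $\Psi_N'(y)$, the derivative being in $z$. The new forecast is the zero of $h_N$ nearest to $y$, or $y$ itself if there is none.

For fixed $y$ with $|y-x|\le1$, integration by parts in $\varepsilon$ gives, under $Q_x$,

$$E[\phi(\ell''(y))\,\ell'(x)]=-E[\phi'(\ell''(y))\,\ell'''(y)]$$

for $\phi(w)=1$, $\phi(w)=w$ and $\phi(w)=e^{\mathrm i\omega w}$. The moment assumption justifies this. These three identities say that the population version of $\Psi_N(x)$ is zero.

Apart from a factor of modulus one, $\Psi_N(x)$ is a polynomial in sample means, with coefficients affine in $\omega$. The variances of these means are $O(1/N)$, uniformly in $\omega$ and $y$. Conditioning on the first half gives $\|\Psi_N(x)\|_2=O_P(N^{-1/2})$.

By the uniform law of large numbers, $\Psi_N'(z)$ converges in $L^2$ to a continuous limit, uniformly over $y,z\in[x-1,x+1]$. At $y=z=x$ the limit is

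$$E\big[e^{\mathrm i\omega J}(J-\mathrm i\omega\operatorname{Var}J)\big],\qquad J=L''(\varepsilon)-EL''(\varepsilon).$$

This vanishes identically only if the characteristic function $\chi$ of $J$ solves $\chi'=-\omega(\operatorname{Var}J)\chi$. That would make $J$ normal or constant, which is excluded.

Hence there are $c,\delta>0$ such that, with probability tending to one, $h_N'\ge c$ on $[x-\delta,x+\delta]$. Since $h_N(x)=O_P(N^{-1/2})$, the interval then contains exactly one zero, and it is within $O_P(N^{-1/2})$ of $x$. As $y\to x$, this is the zero nearest to $y$.

Finally, suppose $L''$ has a nonrandom upper bound. Then $L''(\varepsilon)$ cannot be a nondegenerate normal variable. If it is constant, all errors are normal with one variance, and $F$ is ambiguous. ∎

**A.6. Proof of Proposition 2.6.** *Part 1.* Take $|c|<\eta/2$. Then $p_{0,c}$ and $F_c$ are admissible; in particular, $f(e)e^{ce}$ is bounded because it and its derivative are integrable. We have

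$$p_{0,c}(y)f_c(s-y)\propto p_0(y)f(s-y).$$

So each bet is a function of $(f,s)$ that does not involve $(x,c)$. It suffices to prove the bound for a firm that observes the pairs $(f_i,s_i)$ themselves.

With respect to $F(df)\,ds$, a pair has density

$$\frac{f(s-x)e^{c(s-x)}}{\int f(e)e^{ce}de}.$$

Its square root is $C^1$ in $(x,c)$. The denominator is at least $1$ by Jensen's inequality, so the information matrix is continuous by dominated convergence. These two properties imply differentiability in quadratic mean (van der Vaart 1998, Lemma 7.6).

At $c=0$ the scores are $-L'(\varepsilon)$ and $\varepsilon$, so the information matrix is

$$\begin{pmatrix}I&1\\1&\bar\sigma^2\end{pmatrix}.$$

It is singular only if $L'(\varepsilon)$ is a fixed multiple of $\varepsilon$, which would make $F$ ambiguous.

We now use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). In an i.i.d. model that is differentiable in quadratic mean with nonsingular information, it bounds the local minimax quadratic risk for a coordinate from below by the corresponding diagonal entry of the inverse information. Here that entry is $1/(I-1/\bar\sigma^2)$.

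*Part 2.* We may take the errors to have mean zero, since agents know their means. The function $b_i-b_1$ is quadratic. Its coefficients reveal $d_i=\tau_i-\tau_1$ and $H_i=\tau_is_i-\tau_1s_1$. Given agent 1,

$$H_i=\text{const}+x\,d_i+\sqrt{\tau_i}\,\zeta_i\qquad(i\ge2),$$

where the $\zeta_i$ are independent standard normals.

Regress $H_i$ on $d_i$ with an intercept. The mean squared residual $S$ estimates $E\tau$ to within $O_P(N^{-1/2})$. Therefore

$$\hat\tau_i=d_i-\operatorname*{avg}_jd_j+S=\tau_i+\delta_N,$$

with one common error $\delta_N=O_P(N^{-1/2})$. The forecast is the slope of the same regression with weights $1/\hat\tau_i$.

With the exact weights $1/\tau_i$, the slope is conditionally normal with mean $x$ and precision

$$\sum_{i\ge2}\tau_i-\frac{(N-1)^2}{\sum_{i\ge2}1/\tau_i}.$$

Now expand $1/\hat\tau_i=1/\tau_i-\delta_N/\tau_i^2+O(\delta_N^2)$. The change of weights alters the numerator of the slope error by $O_P(1)$. It alters the denominator, which has order $N$, by $O_P(\sqrt N)$. The limit law is therefore unchanged.

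Since $I=E\tau$ and $\bar\sigma^2=E[1/\tau]$, the limiting variance equals the bound in part 1. ∎
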